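\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On a Randomized Work Function Algorithm\\ for the $k$-server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the following rule for the $k$-server problem on a finite metric
space. Assign a random price to every point, once, and always occupy the
configuration that minimizes the work function plus the total price. We show
that for suitable prices this rule is strictly $O(\log^2 n)$-competitive
against an oblivious adversary on every $n$-point metric space, which is best
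possible as a function of $n$. On ultrametrics it is strictly
$O(\min\{\log n,\ \log k\log\log k\})$-competitive. Thus the current work
function, known only up to an additive constant, is all that a randomized
algorithm needs to know about the past in order to reach these ratios.
\end{abstract}

\section{Introduction}

Call a randomized online algorithm $\Alg$ \emph{$c$-competitive} if there is a
constant $\beta$ such that $\E[\Alg(\rho)]\le c\cdot\Opt(\rho)+\beta$ for every
request sequence $\rho$ that is fixed in advance. If one can take $\beta=0$,
call it \emph{strictly $c$-competitive}.

For the deterministic $k$-server problem, one short rule is optimal in every
metric space. The Work Function Algorithm \cite{CL92} was shown to be
$(2k-1)$-competitive in \cite{KP95}, and recently to be $k$-competitive
\cite{CKZ26}, matching the lower bound of \cite{MMS90}. Emek, Fraigniaud,
Korman and Ros\'en \cite{EFKR} proved that it is also strictly competitive.
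They identified the property responsible for this: the algorithm is
\emph{robust}. That is, it is lazy, and its move depends only on its
configuration, the request, and the work function up to an additive constant.

Randomization lowers the ratio exponentially, but this has been shown by quite
different means. The first polylogarithmic ratio for $n$-point metrics
\cite{BBMN15} was improved to $O(\log n\log^2k)$ in \cite{BCLLM18}, with a
polynomial-time version in \cite{CC26}. These algorithms embed the space into a
random ultrametric, maintain a fractional solution there, and round it online.
A recent preprint \cite{OAI26} proves that an $O(\log^2k)$-competitive
algorithm exists in every metric space. A lower bound of $\Omega(\log k)$ holds
whenever $n>k$, and some spaces with $n=k+1$ require $\Omega(\log^2k)$
\cite{BCR23}.

It is natural to ask whether the Work Function Algorithm has a randomized
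counterpart. The work function summarizes the past completely from the
adversary's side, so one would like to know whether it is also enough for the
algorithm. Such an algorithm would moreover behave identically whenever the
work function repeats itself, which is what makes robust algorithms easy to
restart and compose. Algorithms whose distribution is determined by the work
function are known for paging \cite{ACN00} and for task systems on the uniform
metric \cite{BBBT97}. We know of none with a polylogarithmic ratio for $k$
servers in general metric spaces.

Here we give one. It draws a random Lipschitz function $\xi$ and thereafter
stays at the minimizer of the work function plus $\xi$. For every outcome of
$\xi$ this is a robust deterministic algorithm. It runs in the given space,
with no fractional solution and no rounding. For suitable distributions of
$\xi$ we obtain the following strict competitive ratios on spaces with $n$
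points.
\begin{itemize}
\item On every metric space, $O(\log^{3/2}n\,\log^{1/2}k)$. This is at most
$O(\log^2n)$, which is optimal as a function of $n$.
\item On ultrametrics, $O(\min\{\log n,\ \log k\log\log k\})$. This is optimal
when $n$ is polynomial in $k$, and always within a factor $O(\log\log k)$ of
optimal.
\item On weighted trees with at most $h$ edges on a path from the root,
$O((h+\log k)\log\log k)$.
\end{itemize}
The first bound matches that of \cite{OAI26} when $n$ is polynomial in $k$,
and is weaker for larger $n$. The other two improve on the bounds that we know
to have been stated for unrestricted algorithms. These are $O(\log^2k)$ on
ultrametrics \cite{BCLLM18}, with $O(\log k)$ in the case $n=k+1$
\cite{BCLL21}, and $O(h\log k)$ for the fractional problem on trees
\cite{BCLLM18}. On trees the gain is for $h$ between roughly $\log\log k$ and
$\log^2k/\log\log k$. We compare with the stated bound of \cite{OAI26}, and make
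no claim about what its method gives in special spaces.

Several ingredients have precedents. Minimizing a randomly perturbed cumulative
cost is the idea of Follow the Perturbed Leader \cite{KV05}, and integration by
parts is used to analyze it in \cite{ALST14}. Sellke \cite{Sel20} chases convex
bodies by averaging the minimizers of linearly perturbed work functions. For
paging, random priorities are combined with the work function in \cite{BMN15}.
Our functions on general metrics are built from least-element lists
\cite{Coh97}, cut into scales as in Assouad's embedding \cite{Ass83}. On
ultrametrics we use the distinction between heavy and light children
\cite{ST83}.

\section{Preliminaries}

Throughout, $\mathcal M=(V,\delta)$ is a metric space with $n$ points,
$2\le k<n$, and $\log$ is to base $2$. A \emph{configuration} is a $k$-subset of
$V$, and $D(X,Y)$ is the cost of a cheapest perfect matching between the
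configurations $X$ and $Y$. For $f\colon V\to\mathbb R$ we write
$f(X)=\sum_{x\in X}f(x)$. If $f$ is $L$-Lipschitz, then
$|f(X)-f(Y)|\le L\cdot D(X,Y)$. We write $a^+=\max\{a,0\}$.

We fix an initial configuration $A_0$, shared by the online and offline
algorithms, and a request sequence $\rho=r_1\cdots r_T$. The \emph{work
function} $w_t(X)$ is the least cost of starting at $A_0$, serving
$r_1,\dots,r_t$, and ending at $X$. We abbreviate $\Opt=\min_Xw_T(X)$.

We use the following facts from \cite{KP95}. First,
$w_t(X)\ge w_{t-1}(X)\ge w_0(X)=D(A_0,X)$, and
\begin{equation}\label{eq:rec}
w_t(X)=\begin{cases}
w_{t-1}(X)&\text{if }r_t\in X,\\
\min_{x\in X}\{w_{t-1}(X-x+r_t)+\delta(x,r_t)\}&\text{otherwise.}
\end{cases}
\end{equation}
Second, work functions are \emph{quasiconvex}. In particular, for all
configurations $X,Y$ and every $y\in Y\setminus X$ there is an
$x\in X\setminus Y$ with
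\begin{equation}\label{eq:exch}
w_t(X)+w_t(Y)\ge w_t(X-x+y)+w_t(Y-y+x).
\end{equation}
Third, the \emph{extended costs} $e_t=\max_X\{w_t(X)-w_{t-1}(X)\}$ satisfy
\begin{equation}\label{eq:KP}
\sum_{t=1}^Te_t\le 2k\cdot\Opt+\beta,
\end{equation}
where $\beta$ does not depend on $\rho$. We need \eqref{eq:KP} without the
additive constant. The repetition argument of \cite{EFKR} removes it.

\begin{proposition}\label{prop:ext}
$\sum_{t=1}^Te_t\le 4k\cdot\Opt$.
\end{proposition}
\begin{proof}
It is shown in \cite[Section~3]{EFKR} that there is a sequence $\sigma$ of
requests in $A_0$, the \emph{anchor}, such that the work function after
$\rho\sigma$ is $w_0+d$, where $d=w_T(A_0)\le2\,\Opt$. The recurrence
\eqref{eq:rec} commutes with adding a constant. Hence $(\rho\sigma)^m$ has
optimal cost $md$ and total extended cost at least $m\sum_{t\le T}e_t$. Apply
\eqref{eq:KP} to this sequence, divide by $m$, and let $m\to\infty$.
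\end{proof}

\section{The perturbed algorithm}

A \emph{perturbation} is a $\frac12$-Lipschitz function
$\xi\colon V\to\mathbb R$. The algorithm $\Alg_\xi$ occupies, after round $t$,
the configuration $X_t$ that attains
\[
M_t=\min_X\{w_t(X)+\xi(X)\}.
\]
To break ties, identify $V$ with $\{1,\dots,n\}$ and take the minimizer whose
\emph{code} $\sum_{x\in X}2^x$ is smallest. A \emph{Perturbed Work Function
Algorithm} draws $\xi$ from some distribution on perturbations before the first
request and then runs $\Alg_\xi$. Our distributions depend on neither $A_0$ nor
$\rho$.

The configuration $X_t$ is determined by $\xi$ and by $w_t$ up to an additive
constant. The next lemma shows that $\Alg_\xi$ serves the requests and is lazy.
It is therefore robust.

\begin{lemma}\label{lem:lazy}
We have $X_0=A_0$. If $r_t\in X_{t-1}$, then $X_t=X_{t-1}$. Otherwise
$X_t=X_{t-1}-x_t+r_t$ for some $x_t\in X_{t-1}$.
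\end{lemma}
\begin{proof}
Since $w_0(X)+\xi(X)\ge\xi(A_0)+\frac12D(A_0,X)$, we have $X_0=A_0$. If
$r_t\notin X$, then by \eqref{eq:rec} there is an $x\in X$ whose replacement by
$r_t$ lowers $w_t$ by $\delta(x,r_t)$. This raises $\xi$ by at most half as
much, so $X$ is not a minimizer. Thus $r_t\in X_t$, and $X_t$ minimizes
$w_{t-1}+\xi$ among the configurations containing $r_t$. This settles the case
$r_t\in X_{t-1}$.

Otherwise, apply \eqref{eq:exch} to $w_{t-1}$, the configurations $X_{t-1}$ and
$X_t$, and the point $r_t$. We obtain $Y=X_{t-1}-x+r_t$ and $Y'=X_t-r_t+x$.
Both $Y$ and $X_t$ contain $r_t$, so
\[
w_{t-1}(X_{t-1})+w_t(X_t)\ge w_{t-1}(Y')+w_t(Y).
\]
The pairs $(X_{t-1},X_t)$ and $(Y',Y)$ have the same total value of $\xi$.
Hence $Y'$ attains $M_{t-1}$ and $Y$ attains $M_t$. The two pairs also have the
same total code, so the tie-breaking rule forces $Y=X_t$.
\end{proof}

Put $x_t=r_t$ when no server moves. Then round $t$ costs $\delta(x_t,r_t)$, and
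for every function $f$,
\begin{equation}\label{eq:tele}
f(r_t)-f(x_t)=f(X_t)-f(X_{t-1}).
\end{equation}
We call $G_t=M_t-M_{t-1}$ the \emph{gain} of round $t$. The analysis rests on
two observations: the gains sum to $O(\Opt)$, and the move in round $t$ is the
derivative of $G_t$ with respect to $\xi$.

\begin{lemma}\label{lem:gain}
For every perturbation, $0\le G_t\le e_t$, $\sum_tG_t\le\frac32\Opt$, and
$D(A_0,X_T)\le3\,\Opt$.
\end{lemma}
\begin{proof}
The first claim holds since $w_{t-1}\le w_t\le w_{t-1}+e_t$. Let $Y$ minimize
$w_T$. Then $D(A_0,Y)\le\Opt$ and $M_0=\xi(A_0)$, so
$M_T\le\Opt+\xi(Y)\le M_0+\frac32\Opt$. On the other hand,
$M_T\ge D(A_0,X_T)+\xi(X_T)\ge M_0+\frac12D(A_0,X_T)$.
\end{proof}

\begin{lemma}\label{lem:der}
Suppose that the perturbation $\xi$ is a continuously differentiable function
of a parameter $z$ in an interval. Then $G_t$ is locally Lipschitz in $z$, and
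for almost every $z$,
\[
G_t'=\xi'(r_t)-\xi'(x_t).
\]
\end{lemma}
\begin{proof}
The function $M_t$ is a minimum of finitely many continuously differentiable
functions, so it is locally Lipschitz. At an interior point where it is
differentiable, its derivative equals that of any function attaining the
minimum. Thus $M_t'=\xi'(X_t)$ almost everywhere. The same holds for $t-1$, and
\eqref{eq:tele} gives the claim.
\end{proof}

Integration by parts will turn the expected move into an expectation
$\E[S\,G_t]$, where the random variable $S$ comes from the density of $\xi$.
The gain may be correlated with $S$. However, $G_t\le e_t$, so by
Proposition~\ref{prop:ext} we can afford the worst case on events of
probability about $1/k$. To make this precise, put
\[
\gamma_t=\E[G_t]+\frac{e_t}{k}.
\]
Proposition~\ref{prop:ext} and Lemma~\ref{lem:gain} give
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\gamma_t\le6\,\Opt .
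\end{equation}
Moreover $S\,G_t\le\theta G_t+(S-\theta)^+e_t$. Hence for every constant
$\theta\ge1$,
\begin{equation}\label{eq:tail}
\E[(S-\theta)^+]\le\frac1k\quad\Longrightarrow\quad
\E[S\,G_t]\le\theta\gamma_t .
\end{equation}

\section{Strictly competitive analysis for general metrics}

This section establishes our main result.

\begin{theorem}\label{thm:general}
On every $n$-point metric space there is a Perturbed Work Function Algorithm
that is strictly $O(\log^{3/2}n\,\log^{1/2}k)$-competitive. One distribution of
$\xi$ works for all $2\le k<n$.
\end{theorem}

The perturbation will be a random combination of Lipschitz functions. Few of
them are nonzero at any given point, but together they detect every distance.

\begin{lemma}\label{lem:dict}
Let $q=4\log n$. There is a finite family $\mathcal F$ of $2$-Lipschitz
functions $g\colon V\to[0,\ell_g]$, with $\ell_g>0$, such that at most $q$ of
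them are nonzero at any one point, and for all $x,y\in V$,
\begin{equation}\label{eq:dict}
\delta(x,y)\le24\sum_{g\in\mathcal F}\frac{(g(x)-g(y))^2}{\ell_g}.
\end{equation}
\end{lemma}
\begin{proof}
Order the points as $v_1,\dots,v_n$, and let $V_i=\{v_1,\dots,v_i\}$. For
$2\le i\le n$ define
\[
f_i(y)=\delta(y,V_{i-1})-\delta(y,V_i).
\]
These functions are nonnegative and $2$-Lipschitz. We have $f_i(y)>0$ exactly
when $v_i$ is strictly closer to $y$ than all earlier points. Let $N_y$ be the
number of such indices $i$.

Take the order uniformly at random. Fix $y$ and rank the points by distance
from $y$, with ties broken in a fixed way. The events that $v_i$ ranks first in
$V_i$ are independent and have probabilities $1/i$. Therefore
$\E[2^{N_y}]\le\prod_{i=2}^n(1+1/i)<n$, and $\Pr[N_y\ge2\log n]<1/n$. So we can
fix an order in which $N_y\le2\log n$ for all $y$.

Given $x$ and $y$, let $m$ be the largest index for which $f_m(x)$ and $f_m(y)$
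are both positive, or $m=1$ if there is none. Then $v_m$ is a nearest point of
$V_m$ to both $x$ and $y$. Hence
\begin{equation}\label{eq:hub}
\delta(x,y)\le\delta(x,V_m)+\delta(y,V_m)=\sum_{i>m}\bigl(f_i(x)+f_i(y)\bigr).
\end{equation}
For each $i>m$, at least one of $f_i(x)$ and $f_i(y)$ is zero.

For $j\in\mathbb Z$ let $\tau_j(a)=(2^j-|a-2^{j+1}|)^+$. This function is
$1$-Lipschitz, is at most $2^j$, and is positive only for $2^j<a<3\cdot2^j$.
Thus at most two of the $\tau_j$ are positive at any $a$, and none at $0$. Let
$\mathcal F$ consist of the functions $g=\tau_j\circ f_i$ that are not
identically zero, indexed by $(i,j)$, and put $\ell_g=2^j$. At most
$2N_y\le q$ of them are nonzero at $y$.

For $a>0$, choose $j$ with $\frac43\cdot2^j\le a<\frac83\cdot2^j$. Then
$\tau_j(a)\ge2^j/3$, and so
\[
\frac{(\tau_j(a)-\tau_j(0))^2}{2^j}\ge\frac{2^j}{9}\ge\frac a{24}.
\]
Applying this to each nonzero term of \eqref{eq:hub} proves \eqref{eq:dict}.
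\end{proof}

Let $Z=(Z_g)_{g\in\mathcal F}$ be a vector of independent standard Gaussians.
Put
\[
\xi=\frac1K\sum_{g\in\mathcal F}Z_g\,g,\qquad K=\sqrt{384\,q\ln n}=O(\log n),
\]
and let $\mathcal E$ be the event that $\xi$ is $\frac12$-Lipschitz. The
difference $\xi(x)-\xi(y)$ is a centered Gaussian of variance at most
$8q\,\delta(x,y)^2/K^2$. A union bound over the pairs shows that $\mathcal E$
fails with probability
\[
\eta\le n^2\exp\bigl(-K^2/(64q)\bigr)=n^{-4}.
\]
The algorithm draws $\xi$ conditioned on $\mathcal E$. We write $\E$ for
expectation under this conditional law, and $\E_0$ for expectation without the
conditioning.

\begin{lemma}\label{lem:gauss}
For every round $t$ and every nonrandom vector $a=(a_g)_{g\in\mathcal F}$,
\[
\E\Bigl[\sum_ga_g\bigl(g(r_t)-g(x_t)\bigr)\Bigr]
\le K\,\|a\|_2\,\bigl(1+\sqrt{2\ln k}\bigr)\,\gamma_t .
\]
\end{lemma}
\begin{proof}
We may assume that $\|a\|_2=1$. Write $Z=za+Z^\perp$, where
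$z=\langle Z,a\rangle$. Before conditioning, $z$ is independent of $Z^\perp$ and
has the standard Gaussian density $\varphi$. Fix $Z^\perp$. Since $\mathcal E$
is a closed convex set of vectors $Z$, the values of $z$ for which it holds
form a closed interval. Suppose that this interval is nonempty, with possibly
infinite endpoints $z_1\le z_2$. By Lemma~\ref{lem:der}, almost everywhere on
it,
\[
G_t'=\frac1K\sum_ga_g\bigl(g(r_t)-g(x_t)\bigr).
\]
As $0\le G_t\le e_t$ and $\varphi'(z)=-z\varphi(z)$, integration by parts gives
\[
\int_{z_1}^{z_2}G_t'\,\varphi\,dz
\le\int_{z_1}^{z_2}z\,G_t\,\varphi\,dz+e_t\,\varphi(z_2).
\]
Here $\varphi(z_2)=\int_{z_2}^\infty z\varphi\,dz\le\int_{z_2}^\infty|z|\varphi\,dz$,
and $\mathcal E$ fails for $z>z_2$. Average over $Z^\perp$ and divide by
$1-\eta\ge\frac12$. This yields
\[
\E[G_t']\le\E[z\,G_t]+2e_t\,\E_0\bigl[|z|\,\one_{\neg\mathcal E}\bigr].
\]
By Cauchy--Schwarz, the last term is at most
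$2e_t\sqrt\eta\le e_t/k\le\gamma_t$. For $\theta=\sqrt{2\ln k}\ge1$ we have
$\E[(z-\theta)^+]\le2\,\E_0[(z-\theta)^+]\le2\varphi(\theta)\le1/k$. Hence
$\E[z\,G_t]\le\theta\gamma_t$ by \eqref{eq:tail}.
\end{proof}

Lemma~\ref{lem:gauss} controls signed differences, whereas \eqref{eq:dict}
involves their squares. The discrepancy turns out to telescope.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Psi(y)=\sum_gg(y)^2/\ell_g$. Each summand is $4$-Lipschitz, and at most
$2q$ summands are nonzero at either of two given points. So $\Psi$ is
$8q$-Lipschitz. By \eqref{eq:dict} and the identity
$(u-v)^2=2u(u-v)+v^2-u^2$,
\[
\frac{\delta(x_t,r_t)}{24}\le
\sum_g\frac{2g(r_t)}{\ell_g}\bigl(g(r_t)-g(x_t)\bigr)+\Psi(x_t)-\Psi(r_t).
\]
The coefficients $a_g=2g(r_t)/\ell_g$ are nonrandom and lie in $[0,2]$. At most
$q$ of them are nonzero, so $\|a\|_2\le2\sqrt q$. By \eqref{eq:tele} and
Lemma~\ref{lem:gain}, the terms involving $\Psi$ sum over all rounds to
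$\Psi(A_0)-\Psi(X_T)\le24q\,\Opt$. Lemma~\ref{lem:gauss} and \eqref{eq:budget}
now give
\[
\frac1{24}\sum_t\E[\delta(x_t,r_t)]
\le\Bigl(12K\sqrt q\,\bigl(1+\sqrt{2\ln k}\bigr)+24q\Bigr)\Opt .
\]
Both $K$ and $q$ are $O(\log n)$, and the construction did not involve $k$.
\end{proof}

\section{Strictly competitive analysis for trees and ultrametrics}

In a general space all scales share one Lipschitz constraint, which accounts
for the factor $K$ above. In a tree every edge can be perturbed by a constant
fraction of its length, and this leads to better ratios. Recall that $\delta$
is an \emph{ultrametric} if $\delta(x,z)\le\max\{\delta(x,y),\delta(y,z)\}$ for
all $x,y,z$.

\begin{theorem}\label{thm:tree}
On an $n$-point metric space $\mathcal M$, there is a Perturbed Work Function
Algorithm with strict competitive ratio
\begin{enumerate}
\item[(i)] $O((h+\log k)\log\log(2k))$, if $\mathcal M$ is a subspace of a
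finite rooted weighted tree with at most $h$ edges on every path from the root;
\item[(ii)] $O(\log k\log\log(2k))$, if $\mathcal M$ is an ultrametric;
\item[(iii)] $O(\log n)$, if $\mathcal M$ is an ultrametric.
\end{enumerate}
\end{theorem}

In each case we use a finite indexed family of subsets $C\subseteq V$, called
\emph{clusters}, with weights $\ell_C>0$ that satisfy
\begin{equation}\label{eq:clusters}
\sum_{C:\ x\in C,\ y\notin C}\ell_C\le2\,\delta(x,y)\qquad\text{for all }x,y\in V.
\end{equation}
For any numbers $s_C\in[0,1]$, the function
\[
\xi=\frac14\sum_C\ell_C\,s_C\,\one_C
\]
is then a perturbation. Applying \eqref{eq:clusters} in both directions along a
cheapest matching, and using Lemma~\ref{lem:gain}, we also get
\begin{equation}\label{eq:net}
\sum_C\ell_C\,\bigl||A_0\cap C|-|X_T\cap C|\bigr|\le4D(A_0,X_T)\le12\,\Opt .
\end{equation}

Parts (i) and (ii) use the same distribution. Put $L=4\ln k$ and
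$\Lambda=\ln(1+L)=O(\log\log(2k))$. Let the $Z_C$ be independent exponential
variables of rate $1$, each conditioned to be at most $L$, and let
$s_C=\ln(1+Z_C)/\Lambda$.

\begin{lemma}\label{lem:chain}
Under this distribution, every nonrandom family $J$ of clusters containing
$r_t$ satisfies
\[
\sum_{C\in J}\ell_C\Pr[x_t\notin C]\le4\Lambda\,(3|J|+2\ln k)\,\gamma_t .
\]
\end{lemma}
\begin{proof}
Let $C\in J$, and fix all variables other than $z=Z_C$. By
Lemma~\ref{lem:der},
\[
(1+z)\,G_t'=\frac{\ell_C}{4\Lambda}\,\one[x_t\notin C]
\]
for almost every $z$. The density of $z$ on $[0,L]$ is
$f(z)=e^{-z}/(1-e^{-L})$. The function $u(z)=(1+z)f(z)$ satisfies
$u'(z)=-zf(z)$ and $u(L)=(1+4\ln k)/(k^4-1)\le1/k$. Integrating $u\,G_t'$ by
parts and averaging over the other variables, we obtain
\[
\frac{\ell_C}{4\Lambda}\Pr[x_t\notin C]\le\frac{e_t}k+\E[Z_C\,G_t].
\]
Let $S=\sum_{C\in J}Z_C$ and $\theta=2|J|+2\ln k$. Since $a^+\le e^{a/2}$ and
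$\E[e^{Z_C/2}]\le2$, we have $\E[(S-\theta)^+]\le2^{|J|}e^{-\theta/2}\le1/k$.
Sum the last display over $J$ and apply \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(i)]
Each edge defines a cluster, consisting of the points of $V$ below it and
weighted by its length. Let $d(y)$ be the distance from $y$ to the root, and
let $J$ consist of the at most $h$ clusters that contain $r_t$. Then
\[
\delta(x_t,r_t)=2\sum_{C\in J}\ell_C\,\one[x_t\notin C]+d(x_t)-d(r_t).
\]
The differences $d(x_t)-d(r_t)$ sum to $d(A_0)-d(X_T)\le3\,\Opt$. The claim
follows from Lemma~\ref{lem:chain} and \eqref{eq:budget}.
\end{proof}

From now on $\delta$ is an ultrametric. Fix a base $b\ge2$. The clusters of
\emph{level} $i$ are the classes of the equivalence relation
$\delta(x,y)<b^i$, and they have weight $b^i$. We use the integer levels
$i_0\le i\le i_1$, where level $i_0$ consists of singletons and level $i_1$ of
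$V$ alone. A set that occurs at several levels counts once for each. A cluster
$C$ below the top level lies in a \emph{parent} $C^+$ of the next level.

If $b^i\le\delta(x,y)<b^{i+1}$, then $x$ and $y$ lie in different clusters of
level $i$ with the same parent. We then say that a move between them has level
$i$. Since $\sum_{j\le i}b^j\le2b^i$, condition \eqref{eq:clusters} holds. The
work function is still that of $\delta$ itself.

The number of levels is unbounded, so for part (ii) we must apply
Lemma~\ref{lem:chain} to only $O(\log k)$ of them. A potential function pays
for the rest.

\begin{proof}[Proof of Theorem~\ref{thm:tree}(ii)]
Take $b=2$, and call $\mu_t(C)=\E|X_t\cap C|$ the \emph{mass} of $C$. For a
cluster $P$ of level $i+1>i_0$, let $\Phi_t(P)$ be $2^i$ times the total mass
of all children of $P$ except one of largest mass. The sum of all but the
largest coordinate of a vector is nondecreasing and $1$-Lipschitz in each
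coordinate. Thus $\Phi_t=\sum_P\Phi_t(P)$ satisfies
$\Phi_0-\Phi_T\le12\,\Opt$, by \eqref{eq:net}.

Fix a round $t$. Let $C_i$ be the cluster of level $i$ that contains $r_t$, and
let $p_i=\Pr[x_t\notin C_i]$. The move has level $i$ with probability
$p_i-p_{i+1}$, so
\[
\E[\delta(x_t,r_t)]\le2\sum_{i<i_1}2^i(p_i-p_{i+1}).
\]
In this round $C_i$ gains mass $p_i$, and no cluster avoiding $r_t$ gains mass.
Hence $\Phi(P)$ does not increase if $r_t\notin P$, and $\Phi(C_{i+1})$
increases by at most $2^ip_i$.

Call a level $i<i_1$ \emph{heavy} if $\mu_{t-1}(C_i)>\frac12\mu_{t-1}(C_{i+1})$,
and \emph{light} otherwise. At a heavy level, $C_i$ is the child of largest
mass both before and after the round. Therefore $\Phi(C_{i+1})$ decreases by
exactly $2^i(p_i-p_{i+1})$. It follows that
\begin{equation}\label{eq:heavy}
\sum_{i<i_1}2^i(p_i-p_{i+1})\le\Phi_{t-1}-\Phi_t+2\sum_{i\text{ light}}2^ip_i .
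\end{equation}

Consider first the light levels with $p_i<\frac12$. Since $r_t\in X_t$, such a
level has $\mu_{t-1}(C_i)=\mu_t(C_i)-p_i>\frac12$. The mass at least doubles
from $C_i$ to $C_{i+1}$ and never exceeds $k$, so there are at most $\log(2k)$
such levels. Put their clusters into $J$. Next, if some level has
$p_i\ge\frac12$, let $j$ be the highest one and add $C_j$ to $J$. The levels
with $p_i\ge\frac12$ contribute at most $2^{j+1}\le4\cdot2^jp_j$ to the last
sum in \eqref{eq:heavy}. Thus
\[
\sum_{i\text{ light}}2^ip_i\le4\sum_{C\in J}\ell_C\Pr[x_t\notin C],
\qquad|J|\le\log(2k)+1.
\]
The family $J$ is defined by probabilities and expectations, so it is
nonrandom. By Lemma~\ref{lem:chain}, the right-hand side is
$O(\Lambda\log k)\,\gamma_t$. Summing \eqref{eq:heavy} over $t$ and using
\eqref{eq:budget} completes the proof.
\end{proof}

For part (iii) we adapt the distribution to the sizes of the clusters. When
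$s_C$ is close to $1$, there is no room to increase it, and we cannot control
the moves into $C$. In that case we control the moves out of $C$ instead.

\begin{proof}[Proof of Theorem~\ref{thm:tree}(iii)]
Take $b=5$. Call a cluster $C$ below the top level \emph{small} if
$|C|\le|C^+|/2$, and in that case put $\lambda_C=\log(|C^+|/|C|)\ge1$. For each
small cluster draw $s_C$ independently, with the nonincreasing density
$f_C(s)=\lambda_C(1-s)^{\lambda_C-1}$ on $[0,1]$. Then
$\Pr[s_C>\frac12]=|C|/|C^+|$. For all other clusters put $s_C=0$.

Fix a round $t$ and a small cluster $C$, and vary $s=s_C$ alone. Suppose first
that $r_t\in C$. Then $G_t'=\frac14\ell_C\one[x_t\notin C]$. The function
$u(s)=(1-s)f_C(s)$ vanishes at $1$ and has derivative $-\lambda_Cf_C$.
Integration of $u\,G_t'$ by parts gives
\begin{equation}\label{eq:in}
\ell_C\,\E\bigl[(1-s_C)\,\one[x_t\notin C]\bigr]\le4\lambda_C\,\E[G_t].
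\end{equation}
Suppose next that $r_t\notin C$. Then $G_t'=-\frac14\ell_C\one[x_t\in C]$. On
$[\frac12,1]$ the function $u(s)=(2s-1)f_C(s)$ is nonnegative and absolutely
continuous, vanishes at $\frac12$, and satisfies $u'\le2f_C$. Therefore
$-\int_{1/2}^1u\,G_t'\le2\int_{1/2}^1f_C\,G_t$, that is,
\begin{equation}\label{eq:out}
\ell_C\,\E\bigl[(2s_C-1)^+\,\one[x_t\in C]\bigr]
\le8\,\E\bigl[\one[s_C>\tfrac12]\,G_t\bigr].
\end{equation}

Let $I_{t,C}$ be the indicator that the move in round $t$ goes from
$C^+\setminus C$ to $C$. Let $O_{t,C}$ be the indicator that it goes from $C$ to
$C^+\setminus C$. Put
\[
Q_t=\sum_{C\text{ small}}\ell_C
\bigl(2(1-s_C)\,I_{t,C}+(2s_C-1)^+\,O_{t,C}\bigr).
\]
As before, let $C_i$ be the cluster of level $i$ containing $r_t$. The numbers
$\lambda_C$ of the small clusters among the $C_i$ sum to at most $\log n$. Let
$S$ count the small clusters $C$ with $r_t\in C^+\setminus C$ and
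$s_C>\frac12$. It is a sum of independent indicators, and
\[
\E[S]\le\sum_{i<i_1}\Bigl(1-\frac{|C_i|}{|C_{i+1}|}\Bigr)
\le\sum_{i<i_1}\ln\frac{|C_{i+1}|}{|C_i|}=\ln n .
\]
Hence $\E[2^S]\le n$. Since $a^+\le2^a$, we get
$\E[(S-2\log n)^+]\le1/n\le1/k$. Now \eqref{eq:in}, \eqref{eq:out} and
\eqref{eq:tail} yield
\begin{equation}\label{eq:Q}
\E[Q_t]\le8\log n\cdot\E[G_t]+8\,\E[S\,G_t]\le24\log n\cdot\gamma_t .
\end{equation}

It remains to compare $\sum_tQ_t$ with the cost, for a fixed outcome of $\xi$.
Charge $5^i$ for each move of level $i$, and let $R$ be the total charge. The
cost is at most $5R$. Write $I_C=\sum_tI_{t,C}$ and $O_C=\sum_tO_{t,C}$. Of two
distinct clusters with the same parent at least one is small, so
\[
R\le\sum_{C\text{ small}}\ell_C(I_C+O_C)
=2\sum_{C\text{ small}}\ell_C\min\{I_C,O_C\}
+\sum_{C\text{ small}}\ell_C\,|I_C-O_C|.
\]
Since $2(1-s)+(2s-1)^+\ge1$ on $[0,1]$, the first sum on the right is at most
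$\sum_tQ_t$.

For the second sum, count the servers in $C$. The quantity $|I_C-O_C|$ is at
most $\bigl||A_0\cap C|-|X_T\cap C|\bigr|$ plus the number of moves that enter
or leave $C$ and have a higher level than $C$. A move of level $i$ enters or
leaves two clusters at each lower level, and these have total weight at most
$5^i/2$. By \eqref{eq:net}, the second sum is therefore at most
$12\,\Opt+R/2$. We conclude that $R\le4\sum_tQ_t+24\,\Opt$. Taking expectations
and applying \eqref{eq:Q} and \eqref{eq:budget} gives
$\E[R]=O(\log n)\cdot\Opt$.
\end{proof}

By \cite{BCR23}, every randomized algorithm has ratio $\Omega(\log k)$ on every
space with more than $k$ points, and ratio $\Omega(\log^2k)$ on some spaces
with $k+1$ points. Together with Theorems~\ref{thm:general}
and~\ref{thm:tree}, this has the following consequence.

\begin{corollary}
Random choices among robust algorithms attain, with no additive constant, the
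optimal order of the randomized competitive ratio in each of two settings:
$\Theta(\log^2n)$ in the worst case over all $n$-point metric spaces and all
$2\le k<n$, and $\Theta(\log k)$ on every ultrametric with $k<n\le k^{O(1)}$
points.
\end{corollary}

\end{document}
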